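# Error tolerance of a self-adaptive golden ratio method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how accurately the operator must be evaluated in the self-adaptive golden ratio method of Yang and Liu, for solvable pseudomonotone variational inequalities in finite dimensions. Let the feasible set be a polyhedron with more than one point, and let the errors be bounded by a positive, nonincreasing, summable sequence $\{\eta_n\}$. The method converges to a solution for all Lipschitz operators, all initial data and all such errors if and only if the polyhedron has no obtuse dihedral angle and $\sum 2^{-n}\log(1/\eta_n)=\infty$. With exact values and no obtuse angle, Lipschitz continuity can be relaxed to the modulus $s\exp(\kappa\sqrt{\log(1/s)})$ precisely when $\kappa^2<8\log(1/\delta)$, where $\delta$ is the averaging parameter. One additional term in the step size rule gives convergence on every closed convex set, for all summable errors and all continuous pseudomonotone operators of at most linear growth.

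**Keywords** Variational inequality · Pseudomonotone mapping · Golden ratio algorithm · Self-adaptive step size · Inexact evaluation

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 90C31

## 1 Introduction

This paper concerns the variational inequality of finding $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in C, \tag{1}$$

where $C\subseteq\mathbb R^m$ is a closed convex set with more than one point and $F:C\to\mathbb R^m$. We write $VI(F,C)$ for its set of solutions. The golden ratio algorithm of Malitsky [1] solves (1) with one projection and one value of $F$ per iteration, and Nguyen [2] carried it over to equilibrium problems. Yang and Liu [3] gave a version that needs no Lipschitz constant. For problem (1) it reads

$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=P_C(x_n-\lambda_nF(y_n)), \tag{2}$$

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{q(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2)}{\langle F(y_{n-1})-F(y_n),y_{n+1}-y_n\rangle}\right\}, \tag{3}$$

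with $\lambda_{n+1}=\lambda_n$ when the denominator is not positive. They proved convergence for pseudomonotone Lipschitz mappings. For $\delta=(\sqrt5-1)/2$, the same rule was studied by Hieu, Strodiot and Muu [4]. Wider parameter ranges and other adaptive rules appear in [5,6]. In particular, Soe, Tam and Vetrivel [6] treat all $\delta\in(1/3,1)$ for monotone, locally Lipschitz mappings. The convergence results of [3–6] use exact values of $F$ and some form of Lipschitz continuity.

We ask what method (2)–(3) does when the values of $F$ contain errors. Two known facts suggest that little should change. Fejér-type methods usually tolerate all summable errors [7,8]. Moreover, Wang, Liu and Yang [9] showed that a self-adaptive Tseng method converges in finite dimensions for uniformly continuous pseudomonotone mappings, even if its step sizes tend to zero.

The averaging in (2) changes the answer. If $F$ is constant and the projection is inactive, then

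$$y_{n+1}-y_n=(\delta\lambda_{n-1}-\lambda_n)F.$$

So $y_n$ stands still, however far it is from a solution, when the step size shrinks by the factor $\delta$. The numerator in (3) is then very small, and a very small error can cause the next reduction. We call the regime $\lambda_{n+1}/\lambda_n\to\delta$ *resonance*.

Suppose that the problem is solvable and pseudomonotone, that $F$ is continuous with at most linear growth, and that the errors are summable. We prove that resonance is the only way to fail on smooth sets and on polyhedra without obtuse dihedral angles. On these sets we derive two exact thresholds. First, for Lipschitz mappings, a positive, nonincreasing, summable error bound $\{\eta_n\}$ guarantees convergence to a solution if and only if

$$\sum_{n=0}^\infty 2^{-n}\log\frac1{\eta_n}=\infty. \tag{4}$$

A series of this form is familiar from Brjuno's work on small divisors [10]. Second, for exact values, we find the critical modulus of continuity in a scale lying between the Lipschitz and Hölder classes. On a polyhedron with an obtuse dihedral angle, no positive error bound suffices. Finally, a small change in (3) removes all these failures. To our knowledge, the error tolerance of (2)–(3) has not been studied before.

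Section 2 contains notation and the geometric lemmas. Section 3 analyzes the inexact method and its modification. The two thresholds are proved in Sects. 4 and 5.

## 2 Preliminaries

**Definition 2.1** A mapping $F:C\to\mathbb R^m$ is called

(i) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in C$.

Let $e_n$ be the error made in evaluating $F(y_n)$. We use the following conditions.

$(C1)$ $F$ is pseudomonotone and $VI(F,C)\ne\emptyset$.

$(C2)$ $F$ is continuous and $\sup_{x\in C}\|F(x)\|/(1+\|x\|)<\infty$.

$(C3)$ $\sum_n\|e_n\|<\infty$.

Components of $F$ and $e_n$ orthogonal to the affine hull of $C$ affect neither the problem nor the method. We therefore work in that hull, and assume throughout that $C$ has nonempty interior in $\mathbb R^m$, $m\ge1$.

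The normal and tangent cones of $C$ at $y$ are denoted by $N_C(y)$ and $T_C(y)$. Recall that $y=P_C(x)$ means $x-y\in N_C(y)$, that $p\in VI(F,C)$ means $-F(p)\in N_C(p)$, and that the graph of $N_C$ is closed. A polyhedron is written as $\{x:\langle\nu_i,x\rangle\le b_i\}$, with one unit outer normal $\nu_i$ for each facet $C_i$. Two facets are *adjacent* if they meet in a nonempty face of dimension $m-2$.

**Definition 2.2** A polyhedron is *non-obtuse* if all its dihedral angles are at most $\pi/2$, that is, if $\langle\nu_i,\nu_j\rangle\le0$ for adjacent facets. A closed convex set is *smooth* if each of its normal cones is $\{0\}$ or a ray.

The whole space and balls are smooth. Boxes, orthants and standard simplices, which are the feasible sets tested in [3], are non-obtuse. Polygons with at least five vertices and $\ell_1$-balls with $m\ge3$ have obtuse angles. Non-obtuse polyhedra go back to Coxeter [11].

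The first two lemmas are classical.

**Lemma 2.1** *Let $E_n,r_n,\epsilon_n\ge0$, $\sum\epsilon_n<\infty$ and $E_{n+1}\le(1+\epsilon_n)E_n-r_n$. Then $\{E_n\}$ converges and $r_n\to0$.*

**Lemma 2.2** *In a non-obtuse polyhedron, $\langle\nu_i,\nu_j\rangle\le0$ for all $i\ne j$.*

*Proof* Let $x$ lie in the relative interior of $C_j$. Its projection onto the hyperplane of $C_i$ is $x+t\nu_i$ with $t>0$. This point satisfies the inequalities of all facets adjacent to $C_i$, and these inequalities define $C_i$ within its hyperplane. Hence $x+t\nu_i\in C$. The $j$th inequality now gives $t\langle\nu_j,\nu_i\rangle\le0$. □

**Lemma 2.3** *Let $C$ be a non-obtuse polyhedron or a smooth set. For $i=1,2$, let $z_k^i\in C$, $\xi_k^i\in N_C(z_k^i)$ and $w_k^i\in T_C(z_k^i)$ satisfy*

$$z_k^i\to p,\qquad \xi_k^i\to\xi^i,\qquad w_k^i\to w\qquad(k\to\infty).$$

*If $\xi^1-\xi^2=tw$ for some $t\neq0$, then $-w\in N_C(p)$.*

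*Proof* Let $C$ be a non-obtuse polyhedron. After passing to a subsequence, the sets of constraints active at $z_k^1$ and at $z_k^2$ do not depend on $k$. Let $I$ be their union. Every $j\in I$ is active at $p$ and satisfies $\langle\nu_j,w\rangle\le0$. The vectors $\xi^1,\xi^2$, and hence $w$, lie in the span of $\{\nu_j:j\in I\}$. Write $w=w_+-w_-$, where $w_+$ and $w_-$ are nonnegative combinations of disjoint subsets of these normals. By Lemma 2.2,

$$\|w_+\|^2=\langle w,w_+\rangle+\langle w_-,w_+\rangle\le0.$$

Thus $-w=w_-\in N_C(p)$.

Now let $C$ be smooth and $w\ne0$. Both $\xi^1$ and $\xi^2$ belong to $N_C(p)$, and one of them, say $\xi^1$, is nonzero. It generates $N_C(p)$, so $w$ is a multiple of $\xi^1$. The inequality $\langle\xi^1,w\rangle\le0$ gives the claim. □

## 3 Algorithm and its convergence

We fix parameters with

$$0<\delta<1,\qquad 0<4\delta q<1,\qquad \sigma:=\frac1{2\delta}\Big(\delta+\delta^2-\frac1{2-4\delta q}\Big)>0. \tag{5}$$

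**Algorithm 3.1**

(Step 0) Take $\gamma\in[0,\sigma)$, $\lambda_1>0$ and $x_0,y_0,y_1\in C$. For $n\ge0$, let $F_n=F(y_n)+e_n$ denote the computed value at $y_n$. Put $n=1$.

(Step 1) Compute

$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=P_C(x_n-\lambda_nF_n). \tag{6}$$

(Step 2) With $v_n=y_{n+1}-y_n$, $d_n=x_n-y_{n+1}$ and $\Delta_n=\langle F_{n-1}-F_n,v_n\rangle$, compute

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \dfrac{q(\|v_{n-1}\|^2+\|v_n\|^2)+\gamma\|d_n\|^2}{\Delta_n}\right\},&\text{if }\Delta_n>0,\\[2mm] \lambda_n,&\text{otherwise.}\end{cases} \tag{7}$$

Increase $n$ by one and repeat from Step 1.

**Remark 3.1** For $\gamma=0$ and $e_n=0$, this is Algorithm 4.1 of [3] without its stopping test. There $q=\alpha\mu\theta/(4\delta)$, with $\alpha,\mu\in(0,1)$, $\theta\in(0,1]$ and

$$\delta+\delta^2>\frac{\alpha}{2-\theta}+1-\alpha\ge\frac1{2-\theta}.$$

Hence (5) covers all the parameters allowed in [3].

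All step sizes are positive, because $\Delta_n>0$ implies $v_n\ne0$. Put $g_n=d_n/\lambda_n$. From (6) and $x_n\in C$, we get

$$x_{n+1}=x_n-(1-\delta)d_n,\qquad x_n-y_n=\delta d_{n-1},\qquad v_n=\delta d_{n-1}-d_n, \tag{8}$$

$$g_n-F_n\in N_C(y_{n+1}),\qquad g_n\in T_C(y_{n+1}),\qquad \|g_n\|\le\|F_n\|. \tag{9}$$

Let $D=\{n:\lambda_{n+1}<\lambda_n\}$. For $n\in D$ we have $v_n\ne0$ and

$$q(\|v_{n-1}\|^2+\|v_n\|^2)+\gamma\|d_n\|^2<\lambda_n\|F_n-F_{n-1}\|\,\|v_n\|. \tag{10}$$

The analysis in [3] rests on a positive lower bound for $\lambda_n$, which is no longer available. We keep the energy used in [1,3], but treat the changes of step size as summable perturbations, in the spirit of [9].

**Lemma 3.1** *Assume $(C1)$–$(C3)$. Then $\{x_n\}$ and $\{y_n\}$ are bounded, and $d_n$, $v_n$ and $F_n-F_{n-1}$ tend to zero. If $\{y_n\}$ has a cluster point in $VI(F,C)$, then both sequences converge to it. This happens in particular when $\liminf\|g_n\|=0$.*

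*Proof* Let $u\in VI(F,C)$ and $n\ge2$. By (9),

$$\langle d_n-\lambda_nF_n,u-y_{n+1}\rangle\le0,\qquad \lambda_n\langle g_{n-1}-F_{n-1},v_n\rangle\le0.$$

Pseudomonotonicity gives $\langle F(y_n),u-y_n\rangle\le0$. Adding the two inequalities, we therefore obtain

$$\langle d_n,u-y_{n+1}\rangle+\lambda_n\langle g_{n-1},v_n\rangle\le\lambda_n\langle e_n,u-y_n\rangle+\lambda_n\Delta_n.$$

The number $\lambda_{n+1}\Delta_n$ never exceeds the numerator in (7). Hence

$$\langle d_n,u-y_{n+1}\rangle+\langle d_{n-1},v_n\rangle\le q(\|v_{n-1}\|^2+\|v_n\|^2)+\gamma\|d_n\|^2+R_n, \tag{11}$$

where

$$R_n=\lambda_n\langle e_n,u-y_n\rangle+(\lambda_n-\lambda_{n+1})\Delta_n+(\lambda_{n-1}-\lambda_n)\langle g_{n-1},v_n\rangle.$$

By (8),

$$\langle d_n,u-y_{n+1}\rangle=\frac{\|x_{n+1}-u\|^2-\|x_n-u\|^2}{2(1-\delta)}+\frac{1+\delta}2\|d_n\|^2,$$

$$\langle d_{n-1},v_n\rangle=\frac1{2\delta}\big(\|\delta d_{n-1}\|^2+\|v_n\|^2-\|d_n\|^2\big).$$

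With $a_n=\frac{\|x_n-u\|^2}{2(1-\delta)}+q\|v_{n-1}\|^2$, inequality (11) becomes

$$a_{n+1}+\frac{(\delta+\delta^2-1)\|d_n\|^2+\|\delta d_{n-1}\|^2+(1-4\delta q)\|v_n\|^2}{2\delta}\le a_n+\gamma\|d_n\|^2+R_n.$$

Since $d_n=\delta d_{n-1}-v_n$, the Cauchy–Schwarz inequality gives

$$\|\delta d_{n-1}\|^2+(1-4\delta q)\|v_n\|^2\ge\frac{1-4\delta q}{2-4\delta q}\|d_n\|^2.$$

Consequently,

$$a_{n+1}+(\sigma-\gamma)\|d_n\|^2\le a_n+R_n. \tag{12}$$

Set $E_n=1+a_n+\frac{\sigma-\gamma}2\|d_{n-1}\|^2$. The vectors $x_n-u$, $v_{n-1}$ and $d_{n-1}$ are $O(\sqrt{E_n})$. By (8), so are $y_n-u$ and $y_{n-1}-u$. By $(C2)$, $(C3)$, (8) and (9), so are $F_{n-1}$, $F_n$, $g_{n-1}$, $d_n$ and $v_n$. Thus $|R_n|\le\epsilon_nE_n$, where

$$\epsilon_n=M(\|e_n\|+\lambda_{n-1}-\lambda_{n+1})$$

and $M$ does not depend on $n$. This sequence is summable, and (12) yields

$$E_{n+1}\le(1+\epsilon_n)E_n-\frac{\sigma-\gamma}2\|d_n\|^2.$$

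By Lemma 2.1, $\{E_n\}$ converges and $d_n\to0$. Hence the iterates are bounded, $v_n\to0$, $x_n-y_n\to0$, and $\lim\|x_n-u\|$ exists for every $u\in VI(F,C)$. Uniform continuity of $F$ on compact sets gives $F_n-F_{n-1}\to0$.

If a solution $u$ is a cluster point, then $\lim\|x_n-u\|=0$. Finally, suppose that $g_n\to0$ along a subsequence. We may assume that $y_n\to p$ along it, and then (9) gives $-F(p)\in N_C(p)$. □

**Theorem 3.1** *Assume $(C1)$–$(C3)$ and $\gamma=0$. Let $C$ be a non-obtuse polyhedron or a smooth set. Then $\{x_n\}$ and $\{y_n\}$ converge to a common limit. If this limit is not in $VI(F,C)$, then*

$$\lim_{n\to\infty}\frac{\lambda_{n+1}}{\lambda_n}=\delta. \tag{13}$$

*Proof* By Lemma 3.1, we may suppose that no cluster point is a solution. Then $\{g_n\}$ is bounded and $\liminf\|g_n\|>0$. Since $d_n\to0$, we have $\lambda_n\to0$, so $D$ is infinite. From (8) and (10),

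$$\frac{\delta\lambda_{n-1}}{\lambda_n}g_{n-1}-g_n=\frac{v_n}{\lambda_n}\to0\qquad(n\to\infty,\ n\in D).$$

Every infinite subset of $D$ therefore contains a subsequence along which

$$y_n\to p,\qquad g_{n-1}\to w,\qquad \frac{\delta\lambda_{n-1}}{\lambda_n}\to s\in(0,\infty),\qquad g_n\to sw.$$

Suppose that $s\ne1$. Apply Lemma 2.3 at the points $y_n$ and $y_{n+1}$, with normal vectors $g_{n-1}-F_{n-1}$ and $g_n-F_n$, and tangent vectors $g_{n-1}$ and $g_n/s$. The limits of the normal vectors differ by $(1-s)w$, so $-w\in N_C(p)$. We also have $w-F(p)\in N_C(p)$. Adding gives $-F(p)\in N_C(p)$, a contradiction.

Thus $\lambda_n/\lambda_{n-1}\to\delta<1$ along $D$. In particular, $n-1\in D$ for every sufficiently large $n\in D$. As $D$ is infinite, it contains all large integers, and (13) follows. Finally, $\sum\lambda_n<\infty$ and $\|x_{n+1}-x_n\|\le\lambda_n\|g_n\|$, so both sequences converge to the same point. □

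A positive $\gamma$ rules out failure on every feasible set. As in [9], the proof examines the iterations at which the step size decreases.

**Theorem 3.2** *Assume $(C1)$–$(C3)$ and $0<\gamma<\sigma$. Then, for every closed convex set $C$, the sequences $\{x_n\}$ and $\{y_n\}$ converge to the same point of $VI(F,C)$.*

*Proof* If $D$ is finite, then $\lambda_n$ is eventually constant and $g_n\to0$. Otherwise we use (10), whose left-hand side is at least $2\sqrt{q\gamma}\,\|v_n\|\|d_n\|$. It follows that

$$\|g_n\|\le\frac{\|F_n-F_{n-1}\|}{2\sqrt{q\gamma}},\qquad n\in D.$$

In both cases $\liminf\|g_n\|=0$, and Lemma 3.1 applies. □

**Remark 3.2** The term $\gamma\|d_n\|^2$ requires no extra projection, no extra value of $F$ and no knowledge of the errors. For exact values of an $L$-Lipschitz mapping, the bound $\lambda_n\ge\min\{\lambda_1,2q/L\}$ of [3] remains valid.

## 4 The case of inexact operator values

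In this section and the next, $\gamma=0$, so we study the original rule (3). We say that a positive sequence $\{\eta_n\}$ is *tolerated on $C$* if the iterates converge to a solution for every Lipschitz mapping satisfying $(C1)$, all initial data, and all errors with $\|e_n\|\le\eta_n$.

We first construct resonant runs on the line. Once the displacements are prescribed, rule (7) becomes a linear equation for the operator values, which can be solved backward from infinity. In the constructions, $O(\cdot)$ refers to $\tau\to0$ and is uniform in the indices.

**Lemma 4.1** *Let $s_n$, $n\ge3$, be nonzero real numbers with $s_3>0$. Put*

$$\beta_n=\delta^{-n-1}\frac{s_{n-1}^2+s_n^2}{|s_n|}\quad(n\ge4),\qquad B_n=\sum_{k>n}\beta_k\quad(n\ge3),$$

*and suppose that $B_3<\infty$. For all small $\tau>0$, there are real sequences $x_n,y_n,G_n$ and $\lambda_n>0$ that satisfy (6)–(7) with $C=\mathbb R$ and $F_n=G_n$, and have the following properties.*

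(i) *$x_0=y_0=y_1$, and $x_n,y_n$ lie in $(-1,1)$ and tend to $0$.*

(ii) *$\sup_{n\ge3}|y_n|<y_2<y_1$ and $\sup_{n\ge3}G_n<G_2<G_1=G_0$.*

(iii) *For $n\ge3$, we have $y_{n+1}-y_n=\tau s_n$ and $|y_n|+|G_n-1|=O(\tau B_n)$.*

(iv) *For $n\ge4$, we have $G_{n-1}-G_n=\operatorname{sgn}(s_n)\,q\tau\beta_n(1+O(\tau))$.*

*Proof* Since $\beta_{k+1}\ge\delta^{-k}|s_k|$, we have $\sum_{k\ge n}\delta^{-k}|s_k|\le B_n$. Put $d_2=\delta^2$ and

$$v_n=\tau s_n,\qquad d_n=\delta d_{n-1}-v_n\qquad(n\ge3).$$

Then $d_n=\delta^n(1+O(\tau))$. For $n\ge4$, define

$$c_n=\frac{q(v_{n-1}^2+v_n^2)}{v_nd_{n+1}}=\operatorname{sgn}(s_n)\,q\tau\beta_n(1+O(\tau)).$$

For small $\tau$ we have $\sum|c_n|\le1/2$. By the contraction principle in $\ell^\infty$, the system

$$G_n=1+\sum_{k>n}c_kG_{k+1},\qquad n\ge3,$$

has a solution with $\sup|G_n|\le2$. It satisfies $G_n-1=O(\tau B_n)$ and $G_{n-1}-G_n=c_nG_{n+1}$, which gives (iv). For $n\ge3$, set

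$$\lambda_n=d_n/G_n=\delta^n(1+O(\tau)).$$

These numbers are positive and strictly decreasing for small $\tau$. For $n\ge4$, they satisfy

$$\lambda_{n+1}(G_{n-1}-G_n)v_n=q(v_{n-1}^2+v_n^2). \tag{14}$$

It remains to supply the first iterations. Put $\lambda_1=\lambda_2=\lambda_3$ and $G_2=d_2/\lambda_3$, so that $G_2\to1/\delta$ as $\tau\to0$. For $n=3$, the left-hand side of (14) is positive and of exact order $\tau$. We can therefore choose $v_2<0$, of exact order $\sqrt\tau$, so that (14) also holds for $n=3$. Define

$$d_1=\frac{d_2+v_2}\delta,\qquad G_0=G_1=\frac{d_1}{\lambda_3},\qquad v_1=-d_1,\qquad d_0=v_0=0.$$

Finally, let $y_n=-\sum_{k\ge n}v_k$ and $x_n=y_{n+1}+d_n$ for $n\ge0$.

For all $n\ge1$ we have $v_n=\delta d_{n-1}-d_n$ and $d_n=\lambda_nG_n$, which gives (6). Rule (7) follows from $\Delta_1=0$, from $\Delta_2=(G_1-G_2)v_2<0$, and from (14). Here $G_1>G_2$ because $G_1\to\delta^{-2}$ as $\tau\to0$. Moreover $y_1\to\delta$, $y_2=|v_2|+O(\tau)$, and $|y_n|\le\tau B_n$ for $n\ge3$. Properties (i)–(iii) follow. □

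**Remark 4.1** These runs can be placed in any $C$. Choose $p$ and $z$ with $0<\|z\|\le1$ and $p\pm z\in C$. For a nondecreasing function $h$ with $h(-1)=0$ and $h(0)=1$, put

$$F(x)=h\big(\langle x-p,z\rangle/\|z\|^2\big)\,z. \tag{15}$$

Then $F$ is monotone, $p-z\in VI(F,C)$ and $p\notin VI(F,C)$. The points $p+x_nz$ and $p+y_nz$, with the same $\lambda_n$, form a run of Algorithm 3.1 with errors $e_n=(G_n-h(y_n))z$. This run converges to $p$.

**Theorem 4.1** *Let $\gamma=0$, and let $C$ be a non-obtuse polyhedron or a smooth set. A positive, nonincreasing, summable sequence $\{\eta_n\}$ is tolerated on $C$ if and only if (4) holds. When (4) fails, there is a counterexample with monotone $F$ and $x_0=y_0=y_1$.*

*Proof* Suppose that a run with an $L$-Lipschitz mapping satisfying $(C1)$ and with $\|e_n\|\le\eta_n$ does not converge to a solution. By Theorem 3.1, $\lambda_n\to0$ and all large $n$ belong to $D$. For these $n$, we have $v_n\ne0$, and (10) gives

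$$q(\|v_{n-1}\|^2+\|v_n\|^2)\le\lambda_nL\|v_{n-1}\|\|v_n\|+2\lambda_n\eta_{n-1}\|v_n\|.$$

Once $\lambda_nL\le q$ and $4\lambda_n\le q$, this implies

$$\|v_{n-1}\|^2\le\eta_{n-1}\|v_n\|.$$

Put $\ell_n=\log(1/\|v_n\|)$. There is $N$ such that $0\le\ell_n<\infty$ for $n\ge N$ and

$$2^{-n}\log(1/\eta_{n-1})\le2^{-(n-1)}\ell_{n-1}-2^{-n}\ell_n,\qquad n>N.$$

The right-hand side telescopes, so the series in (4) converges. This proves sufficiency.

Conversely, suppose that the series converges. Define

$$\zeta_n=(\delta/2)^{n+1}\eta_n,\qquad s_n=\prod_{j\ge1}\zeta_{n+j}^{\,2^{-j}}.$$

Convergence of the series gives $s_n>0$. Also $s_{n-1}^2=\zeta_ns_n$, and $s_n\le\zeta_n$ because $\{\zeta_n\}$ decreases. Hence $\beta_n\le2^{-n}\eta_n$ and $B_n\le\eta_n$.

Apply Lemma 4.1. Let $h$ be the piecewise linear function through $(-1,0)$, $(0,1)$, $(y_2,G_2)$ and $(y_1,G_1)$, extended by constants. It is nondecreasing and Lipschitz. In Remark 4.1 we get $e_0=e_1=e_2=0$. For $n\ge3$ we have $-1<y_n<0$, so

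$$\|e_n\|\le|G_n-1-y_n|=O(\tau\eta_n).$$

For small $\tau$ these errors are admissible, and the limit of the run is not a solution. □

At an obtuse angle, $y_n$ can rest on a face that contains no solution while $x_n$ catches up. The step size then need not decrease at every iteration, and errors of any size suffice.

**Theorem 4.2** *Let $\gamma=0$, and let $C$ be a polyhedron with an obtuse dihedral angle.*

(i) *There is a monotone Lipschitz mapping $F$ with $VI(F,C)\ne\emptyset$ that has the following property. For every positive sequence $\{\eta_n\}$, there are $\lambda_1>0$, $x_0=y_0=y_1\in C$ and errors $\|e_n\|\le\eta_n$ for which the iterates converge to a point outside $VI(F,C)$.*

(ii) *If $m\ge3$, then $F$ can be chosen so that such errors exist for every $(x_0,\lambda_1)$ in a nonempty open set independent of $\{\eta_n\}$.*

*If $C$ is bounded, then $F$ can be taken constant in both statements.*

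*Proof* Place the origin in the relative interior of the $(m-2)$-dimensional face with the obtuse angle. Let $V$ be the plane orthogonal to this face. Then $C$ is contained in a wedge

$$W=\operatorname{cone}\{z_1,z_2\}+V^\perp$$

and coincides with it near $0$. Here $z_1,z_2\in V$ are unit vectors with $\langle z_1,z_2\rangle=-c$, where $0<c<1$. For a number $A>0$ chosen below, define $f\in V$ by

$$\langle f,z_1\rangle=A,\qquad\langle f,z_2\rangle=-c.$$

If $C$ is bounded, take $F\equiv f$. Otherwise let $F$ be the gradient of the coercive convex function $\langle f,x\rangle+\frac12\max\{0,\|x\|-1\}^2$. In both cases $F$ is monotone and Lipschitz, a solution exists, and $F=f$ near $0$. No point of $V^\perp$ near $0$ is a solution, since $z_2$ is a feasible descent direction there.

It suffices to construct runs on $W$, with $F_n=f+e_n$, that stay in the ball of radius $2$ and converge to a point of $V^\perp$. Indeed, multiplying all points and step sizes by a small fixed constant, without changing $F_n$, then gives the required runs on $C$.

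(i) Take $A=2\delta^{-2}$ and $\varepsilon_j=\tau2^{-j}\delta^{3j}\min\{1,\eta_{3j}\}$ for $j\ge1$. Prescribe

$$x_0=y_0=y_1=\delta z_1,\qquad y_{3j+1}=\varepsilon_jz_2\quad(j\ge1),$$

and $y_n=0$ for all other $n\ge2$. The averaging formula gives $x_n=\delta^n(z_1+O(\tau))$ for $n\ge1$. Therefore

$$H_j:=\varepsilon_j-\langle x_{3j},z_2\rangle=\delta^{3j}(c+O(\tau)).$$

For small $\tau$, the contraction principle provides a bounded positive solution of

$$r_j=\frac{q\varepsilon_j}{H_{j+1}}(c+r_{j+1}),\qquad j\ge1, \tag{16}$$

and $r_j=O(\tau\min\{1,\eta_{3j}\})$. Put $e_{3j}=-r_jz_2$ for $j\ge1$, and let all other errors vanish. These errors are admissible for small $\tau$. Set

$$\lambda_{3j-2}=\lambda_{3j-1}=\lambda_{3j}=\frac{H_j}{c+r_j}=\delta^{3j}(1+O(\tau)).$$

We check the projections. For $n=3j-i$ with $i\in\{0,1,2\}$, the vector $\xi=x_n-\lambda_nF_n-y_{n+1}$ lies in $V$ and satisfies

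$$\delta^{-3j}\xi=\delta^{-i}z_1-f+O(\tau).$$

Thus $\langle\xi,z_1\rangle<0$. If $i\in\{1,2\}$, then also $\langle\xi,z_2\rangle<0$, and $y_{n+1}=0$. If $i=0$, then

$$\langle\xi,z_2\rangle=-H_j+\lambda_{3j}(c+r_j)=0,\qquad y_{n+1}=\varepsilon_jz_2.$$

In each case $\xi\in N_W(y_{n+1})$, so (6) holds.

We now check (7). At $n=3j$ we have $v_{n-1}=0$, $v_n=\varepsilon_jz_2$ and $\Delta_n=r_j\varepsilon_j$. By (16), the quotient in (7) equals $q\varepsilon_j/r_j=\lambda_{3j+1}<\lambda_{3j}$. At $n=3j+1$, $j\ge1$, the quotient equals $2\lambda_{3j+1}$, so the step size is unchanged. At all other indices $\Delta_n=0$. We have obtained a run that converges to $0$.

(ii) First, (5) implies $q<\delta$. Otherwise we would have $\delta<1/2$ and $(1+\delta)(2\delta-4\delta^3)>1$, although $2\delta-4\delta^3<2/3$.

Let $x_0=y_0=y_1\in W$ with $\|x_0-z_1\|<c/2$. Take all errors on a fixed line in $V^\perp$, with $e_0=e_1=e_2=0$. Put $t_n=\delta^{n-1}/\lambda_n$. As long as

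$$2\le t_n\le A/2, \tag{17}$$

induction shows that the $V$-component of $x_n$ is $\delta^{n-1}$ times that of $x_0$, and that $y_{n+1}\in V^\perp$. Indeed,

$$\langle x_n-\lambda_nF_n,z_1\rangle\le\lambda_n(2t_n-A)\le0,\qquad \langle x_n-\lambda_nF_n,z_2\rangle\le\lambda_nc(1-t_n/2)\le0.$$

Then $\lambda_1=\lambda_2=\lambda_3$, and the later step sizes are determined by (7) together with

$$v_n=\delta\lambda_{n-1}e_{n-1}-\lambda_ne_n,\qquad\Delta_n=\langle e_{n-1}-e_n,v_n\rangle\qquad(n\ge2). \tag{18}$$

This recursion involves neither $A$ nor $x_0$. We choose the errors so that its solution satisfies (17) for all $n$.

Fix $q'\in(q,\delta)$ and $k$ with $(q')^k\le\chi:=\delta^{k+2}$. Divide the indices $n\ge3$ into blocks of length $k+2$, and let the last two errors of each block vanish. At the first index $n$ of a block we then have $e_{n-1}=v_{n-1}=0$. A block of zero errors leaves the step size unchanged.

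If $\|e_n\|\to\infty$ while the earlier errors stay fixed, then (7) and (18) give $\lambda_{n+1}/\lambda_n\to q$. Choosing $k$ errors successively, we therefore obtain a pattern that multiplies the step size over one block by a factor $\varrho\in(0,\chi]$. By homogeneity, $\varrho$ does not depend on the step size at the start of the block. It is also unchanged when the whole pattern is multiplied by a positive number.

Let $J=[2/\chi,\,2/(\chi\varrho)]$ and $A=4/(\chi\varrho^2)$. Take any $\lambda_1$ for which $t_3$ is interior to $J$. Suppose that a block starts with $t_n=t\in J$.

- If $\chi t\ge2/\chi$, use zero errors. The next block starts at $\chi t\in J$.
- Otherwise use the pattern. The next block starts at $\chi t/\varrho\in J$.

Within a block we have $\chi t\le t_n\le t/\varrho$. Also $t_3\le t_2\le t_1\le t_3/\varrho$. Hence (17) holds for all $n$.

Scale each copy of the pattern so that $\|e_n\|\le\eta_n$ and $\lambda_1\sum\|e_n\|\le1/2$. Then $\sum_{n\ge2}\|v_n\|\le1$ by (18), and $\|y_2\|<1/2$. The run stays in the ball of radius $2$ and converges to a point of $V^\perp$. □

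Theorems 4.1 and 4.2 together settle the question for polyhedra.

**Corollary 4.1** *Let $\gamma=0$, let $C$ be a polyhedron with more than one point, and let $\{\eta_n\}$ be positive, nonincreasing and summable. Then $\{\eta_n\}$ is tolerated on $C$ if and only if $C$ is non-obtuse and (4) holds.*

**Remark 4.2** On a box, an orthant or the whole space, the bounds $2^{-n}$ and $e^{-n^2}$ are not tolerated. The bound $\exp(-a^n)$, $a>1$, is tolerated exactly when $a\ge2$. In all our counterexamples, $F_n\ne0$ and $0<\|d_n\|=O(\delta^n)$ for $n\ge1$. So the exact stopping test of [3] is never met. However, the numerical test $\max\{\|y_{n+1}-x_n\|,\|y_n-x_n\|\}\le\varepsilon$ used there reports success after $O(\log(1/\varepsilon))$ iterations.

## 5 The case of non-Lipschitz mappings

Resonance can also occur with exact values when $F$ is not Lipschitz. For $\kappa>0$ and $s>0$, put

$$\phi_\kappa(s)=\exp\Big(\kappa\sqrt{\max\{0,\log(1/s)\}}\Big).$$

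We consider mappings that satisfy, for some $L>0$,

$$\|F(x)-F(y)\|\le L\|x-y\|\,\phi_\kappa(\|x-y\|),\qquad x,y\in C,\ x\ne y. \tag{19}$$

Condition (19) implies $(C2)$. At small distances, it is weaker than log-Lipschitz continuity and stronger than Hölder continuity with any exponent below one.

**Theorem 5.1** *Let $\gamma=0$ and $e_n=0$, and let $C$ be a non-obtuse polyhedron or a smooth set. The iterates converge to a solution for all mappings satisfying $(C1)$ and (19), and for all initial data, if and only if*

$$\kappa^2<8\log(1/\delta). \tag{20}$$

*When (20) fails, there is a counterexample with monotone $F$ and $x_0=y_0=y_1$.*

*Proof* Assume (20), and choose $b$ with $\kappa^2/8<b<\log(1/\delta)$. Suppose that a run does not converge to a solution. By Theorem 3.1, for all large $n$ we have $n\in D$ and $\lambda_nL/q\le e^{-bn}$. The numbers $\ell_n=\log(1/\|v_n\|)$ are eventually finite and positive. Divide (10) by $q\|v_{n-1}\|\|v_n\|$, use (19), and take logarithms. For large $n$, this gives

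$$|\ell_n-\ell_{n-1}|\le\kappa\sqrt{\ell_{n-1}}-bn. \tag{21}$$

The right-hand side must be nonnegative, so $\ell_{n-1}\ge(bn/\kappa)^2$. On the other hand, $\kappa\sqrt\ell-bn\le\kappa^2\ell/(4bn)$ for all $\ell\ge0$. Thus (21) also gives

$$\ell_n\le\Big(1+\frac{\kappa^2}{4bn}\Big)\ell_{n-1}.$$

Hence $\ell_n$ is at most a constant times $n^{\kappa^2/(4b)}$. Since $\kappa^2/(4b)<2$, this is a contradiction.

For the converse it is enough to take $\kappa^2=8\log(1/\delta)$. Apply Lemma 4.1 with $s_n=(-1)^{n+1}\delta^{n^2/2}$. Here

$$\beta_n=\delta^{n^2/2-3n}(1+\delta^{2n-1}),\qquad \beta_{n+1}\le\delta\beta_n\quad(n\ge4),$$

so $B_3<\infty$. Fix a small $\tau\in(0,1)$. By (iii) and (iv), for $n\ge3$ both $y_{n+2}-y_n$ and $G_{n+2}-G_n$ have the sign of $s_n$. Moreover, with a constant $M_1$ independent of $n$,

$$|y_n|\le\delta^{n^2/2},\qquad |y_{n+2}-y_n|\ge(1-\delta)\tau\delta^{n^2/2},\qquad |G_{n+2}-G_n|\le M_1\tau\beta_{n+1}. \tag{22}$$

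Consequently,

$$-1<y_3<y_5<\dots<0<\dots<y_6<y_4<y_2<y_1,$$

and the values $0,G_3,G_5,\dots,1,\dots,G_6,G_4,G_2,G_1$ are in the same order. Let $h$ interpolate these data linearly, and extend it by constants. Then $h$ is continuous and nondecreasing, and $h(y_n)=G_n$ for every $n\ge0$. Remark 4.1 gives a run without errors whose limit is not a solution.

It remains to verify (19). By (22), the slope of $h$ between $y_n$ and $y_{n+2}$, $n\ge3$, is at most a constant times $\delta^{-2n}$. For $t$ in this interval,

$$\phi_\kappa(|t|)\ge\phi_\kappa(\delta^{n^2/2})=\delta^{-2n}.$$

There are only finitely many other pieces. Hence $0\le h'(t)\le M_2\phi_\kappa(|t|)$ almost everywhere, for some $M_2$. The function $h$ is absolutely continuous, being continuous, monotone and locally Lipschitz away from $0$. The function $\phi_\kappa$ is nonincreasing, is integrable on $(0,1)$, and satisfies $\phi_\kappa(rs)\le\phi_\kappa(r)\phi_\kappa(s)$. For $|t-t'|\le s$, we therefore have

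$$|h(t)-h(t')|\le2M_2\int_0^s\phi_\kappa(r)\,dr\le2M_2\,s\,\phi_\kappa(s)\int_0^1\phi_\kappa(r)\,dr.$$

Taking $s=\|x-y\|/\|z\|\ge\|x-y\|$ shows that the mapping (15) satisfies (19). □

**Remark 5.1** This counterexample is the gradient of a convex function and is Hölder continuous with every exponent below one. So the result of [9] for uniformly continuous mappings does not carry over to (2)–(3), even on the real line. By Theorem 3.2, any $\gamma\in(0,\sigma)$ restores convergence.

## 6 Conclusions

We have classified the positive, nonincreasing, summable error bounds that method (2)–(3) tolerates on polyhedra and on smooth sets in finite dimensions. On smooth sets and non-obtuse polyhedra the criterion is (4), while an obtuse dihedral angle leaves no tolerance at all. On the former sets, resonance also determines the exact regularity threshold (20). These are worst-case statements, and they say nothing about the probability of failure under random errors. Adding $\gamma\|x_n-y_{n+1}\|^2$, with $0<\gamma<\sigma$, to the numerator of the step size gives convergence on every closed convex set under $(C1)$–$(C3)$. For the original rule, we have not classified general nonsmooth convex sets or treated infinite-dimensional spaces.
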